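\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Js}{J^\star_\infty}
\newcommand{\mus}{\mu^\star_\infty}

\begin{document}
\title{On Piecewise Affine Infinite-Horizon Value Functions under Dead-Beat Conditions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns constrained infinite-time optimal control of piecewise affine (PWA) systems with $\ell_1$ or $\ell_\infty$ stage cost. Suppose that optimal inputs exist, the state weight has full column rank, the origin is an equilibrium interior to a region that allows one-step dead-beat control, and the input weight is suitably dominated by the state weight. Cordiano, He, and De Schutter state that the value function and an optimal policy then have finitely many affine pieces on every polyhedron of bounded optimal cost. We give a short, self-contained proof, in which one triangle inequality allows an optimal trajectory to be cut off at the origin. If the input weight has full column rank, or if switching depends on the state only, no further hypothesis is needed. In general we assume an inequality on the other regions that the original proof uses implicitly. An explicit example shows that the statement is false without it.
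\end{abstract}

\section{Introduction}
Piecewise affine (PWA) systems are a standard model for hybrid dynamics \cite{bemporad1999,heemels2001}. When they are controlled optimally, it matters whether the value function has a finite description, since explicit controllers store it and learning-based schemes choose their approximators to match it \cite{he}.

With $\ell_1$ or $\ell_\infty$ stage cost, finite-horizon problems have PWA solutions \cite{borrelli2005}. The constrained infinite-time optimal control (CITOC) problem was treated by dynamic programming (DP) in \cite{baotic2006}. Cordiano, He, and De Schutter \cite{cordiano2026} showed that its value function can have infinitely many pieces on a compact set. Their main result, \cite[Proposition 2]{cordiano2026}, gives conditions for the number of pieces to be finite where the optimal cost is bounded.

Their proof is the only one that we know. It solves a one-step problem by parametric programming and subgradient calculus, and shows by induction that the DP iterates become stationary near the origin. It then relies on the convergence of DP, bounds the time needed to get near the origin, and invokes finite-horizon theorems from \cite{borrelli2005,he}. This note makes two contributions:
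\begin{itemize}
\item We give a direct proof. An optimal trajectory of bounded cost soon has a cheap stage, and by the triangle inequality nothing is lost by jumping to the origin at that stage. The finite-horizon problem that remains is settled by an elementary selection lemma, which we also prove. No subgradients, parametric programming theory, or DP iterations are needed.
\item We show that the statement in \cite{cordiano2026} can fail when an input of zero cost changes the active region. We therefore make explicit an inequality that the original proof takes for granted (Assumption~\ref{as:other}). It is automatic if the input weight has full column rank or if switching depends on the state only. Our result covers every instance in which the original argument is valid.
\end{itemize}

The ingredients have well-known precedents. Bounding the time to a cheap stage by the total cost is the argument of \cite{chmielewski1996}, also used in \cite{cordiano2026}, and the local optimality of dead-beat control is the idea behind the conditions of \cite{cordiano2026}. Dead-beat behavior under linear costs is discussed in \cite{rao2000}, and \cite{gugat2020} shows that nonsmooth tracking costs can force exact arrival in continuous time. The selection lemma belongs to piecewise-linear algebra \cite{sontag1982}, and we prove it with the test points of \cite{ferrante1975}.

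Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:example} presents the counterexample. Section~\ref{sec:suff} contains the whole proof of the main result, which does not depend on Section~\ref{sec:example}. Conclusions are drawn in Section~\ref{sec:conclusions}.

\section{Problem statement}\label{sec:problem}
A \emph{polyhedron} is the solution set of finitely many affine inequalities, each strict or non-strict. Let $\Dcal\subseteq\R^{n}\times\R^{m}$ be the union of pairwise disjoint polyhedra $\Dcal_1,\dots,\Dcal_{n_d}$. The system is $x_{t+1}=f(x_t,u_t)$, where
\begin{equation}\label{eq:sys}
f(x,u)=A_ix+B_iu+f_i\quad\text{for }(x,u)\in\Dcal_i .
\end{equation}
The map $f$ may be discontinuous. Fix $p\in\{1,\infty\}$ and weights $Q\in\R^{n_Q\times n}$, $R\in\R^{m_R\times m}$, and let $g(x,u):=\|Qx\|_p+\|Ru\|_p$. An input sequence is \emph{feasible} from $x_0$ if $(x_t,u_t)\in\Dcal$ at each of its stages. The value function of the CITOC problem is
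\begin{equation}\label{eq:citoc}
\Js(x_0):=\inf_{\{u_t\}_{t=0}^\infty\text{ feasible}}\ \sum_{t=0}^\infty g(x_t,u_t).
\end{equation}
We write $\Xcal_\infty:=\{x:\Js(x)<\infty\}$ and, for $C\in\R$,
\[
\Xcal_C:=\{x:\Js(x)\le C\}.
\]
The four hypotheses of \cite{cordiano2026} are as follows.

\begin{assumption}\label{as:origin}
The system is stabilizable, $(0,0)\in\Dcal$, and $f(0,0)=0$.
\end{assumption}
\begin{assumption}\label{as:min}
The infimum in \eqref{eq:citoc} is attained for every $x_0\in\Xcal_\infty$, and $Q$ has full column rank.
\end{assumption}
\begin{assumption}\label{as:deadbeat}
Some region $\Dcal_j$ has $(0,0)$ in its interior, and each $x$ in some neighborhood $\Ecal$ of $0$ admits an input $u$ with $(x,u)\in\Dcal_j$ and $A_jx+B_ju=0$.
\end{assumption}
\begin{assumption}\label{as:M}
The input weight factors as $R=M^\top QB_j$, where the induced norm of $M$ satisfies $\|M\|_q\le1$ and $1/p+1/q=1$.
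\end{assumption}

\begin{definition}\label{def:pwa}
A set is \emph{semilinear} if it is a finite union of polyhedra. A function is \emph{PWA} on a set if that set can be partitioned into finitely many polyhedra, on each of which the function is affine.
\end{definition}

A function that is PWA on a set is PWA on each polyhedral subset, and there the definition agrees with \cite[Definition 1]{cordiano2026}. We use two immediate facts. First, finite unions, intersections, and differences of semilinear sets are finite disjoint unions of polyhedra: split the space according to the signs of all the affine functions involved. Second, arguing piece by piece, sums, tuples, and compositions of PWA functions are PWA, and preimages of semilinear sets under PWA functions are semilinear.

According to \cite[Proposition 2]{cordiano2026}, Assumptions \ref{as:origin}--\ref{as:M} imply that $\Js$ and a time-invariant optimal policy are PWA on every polyhedral subset of $\Xcal_C$, for every $C\ge0$. Optimal inputs need not be unique, so the claim about the policy is one of existence, as in the proof given there.

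\section{Explicit example}\label{sec:example}
Assumptions \ref{as:deadbeat} and \ref{as:M} concern only the region $\Dcal_j$. If $R$ has a nontrivial kernel, however, the controller may be able to select another region at no cost, no matter how small the state is.

Let $x\in\R^2$, $u=(v,w)\in\R^2\times\R$, and $\Lambda:=\operatorname{diag}(\frac12,\frac14)$. On $\Dcal=\R^5$, define
\begin{equation}\label{eq:ex}
\begin{aligned}
f(x,u)&=\begin{cases}x+v&\text{if }w<1\quad(\text{region }\Dcal_1),\\
\Lambda x&\text{if }w\ge1\quad(\text{region }\Dcal_2),\end{cases}\\
g(x,u)&=\|x\|_\infty+\|v\|_\infty .
\end{aligned}
\end{equation}
This cost has the required form for both values of $p$. Take $Q=I_2$ if $p=\infty$, and $Q=\frac12\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ if $p=1$, so that $\|Qx\|_p=\|x\|_\infty$. In both cases take $R=\operatorname{diag}(Q,0)\in\R^{3\times3}$.

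\begin{proposition}\label{prop:example}
Problem \eqref{eq:ex} satisfies Assumptions \ref{as:origin}--\ref{as:M}, and its value function is
\[
\Js(x)=\sum_{t=0}^\infty\|\Lambda^tx\|_\infty .
\]
The box $[-1,1]^2$ is contained in $\Xcal_2$, but $\Js$ is not PWA on it.
\end{proposition}

The verification is in the Appendix. As in the example of \cite[Section III]{cordiano2026}, the infinitely many pieces come from summing a norm along a stable linear orbit. There that orbit is optimal because the input weight is large. Here it is optimal because switching is free.

\begin{remark}\label{rem:gap}
The step of the original proof that fails is \cite[Eq.~(26)]{cordiano2026}. For small $x$, it equates
\[
\min_{u:\,(x,u)\in\Dcal}\big\{\|Ru\|_p+\|Qf(x,u)\|_p\big\}
\]
with the cost $\|R\bar u\|_p$ of an input $\bar u$ such that $A_jx+B_j\bar u=0$. By Assumption~\ref{as:M}, this cost equals $\|M^\top QA_jx\|_p$. The lemma invoked for that equality minimizes only over $\Dcal_j$. In \eqref{eq:ex}, the minimum over $\Dcal$ is $\|\Lambda x\|_\infty$, whereas $\|R\bar u\|_p=\|x\|_\infty$.
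\end{remark}

\section{Sufficient condition for PWA structure}\label{sec:suff}
We state the missing hypothesis and two short lemmas, then prove the main result and illustrate it.

\subsection{Preliminary assumptions and lemmas}
At cheap stages, the other regions must not undercut the dead-beat input.

\begin{assumption}\label{as:other}
There is $\delta>0$ such that every $(x,u)\in\Dcal\setminus\Dcal_j$ with $g(x,u)<\delta$ satisfies
\[
\|M^\top QA_jx\|_p\le\|Ru\|_p+\|Qf(x,u)\|_p .
\]
\end{assumption}

\begin{remark}\label{rem:auto}
Under Assumptions \ref{as:origin}--\ref{as:M}, Assumption~\ref{as:other} holds in each of the following cases.
\begin{enumerate}
\item $R$ has full column rank. Then $g$ is a norm, so $g(x,u)<\delta$ forces $(x,u)\in\Dcal_j$ when $\delta$ is small.
\item The active region depends on the state only, as for a linear system with polyhedral constraints. For small $\delta$, a pair in $\Dcal$ with $g(x,u)<\delta$ has $x\in\Ecal$ and hence lies in $\Dcal_j$.
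\item The equality in Remark~\ref{rem:gap} holds for all small $x$. Indeed, $x$ is small whenever $g(x,u)$ is.
\end{enumerate}
By the last case, Assumption~\ref{as:other} asks for nothing beyond what the proof in \cite{cordiano2026} uses.
\end{remark}

\begin{lemma}\label{lem:cut}
Under Assumptions \ref{as:origin}--\ref{as:other}, there are a matrix $K$ and a number $\delta>0$ such that every $(x,u)\in\Dcal$ with $g(x,u)<\delta$ satisfies $(x,Kx)\in\Dcal$, $f(x,Kx)=0$, and
\begin{equation}\label{eq:cut}
\|RKx\|_p\le\|Ru\|_p+\|Qf(x,u)\|_p .
\end{equation}
\end{lemma}

\emph{Proof:} Since $f(0,0)=0$, we have $f_j=0$. By Assumption~\ref{as:deadbeat} and scaling, the range of $A_j$ lies in that of $B_j$, so $A_j=-B_jK$ for some $K$. Thus
\[
f(x,u)=B_j(u-Kx)\quad\text{on }\Dcal_j .
\]
Because $Q$ is injective and $(0,0)$ is interior to $\Dcal_j$, we can decrease the $\delta$ of Assumption~\ref{as:other} until $\|Qx\|_p<\delta$ implies $(x,Kx)\in\Dcal_j$, and hence $f(x,Kx)=0$.

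If $(x,u)\in\Dcal_j$, Assumption~\ref{as:M} gives
\[
RKx=Ru-M^\top Qf(x,u).
\]
Since $\|M^\top\|_p=\|M\|_q\le1$, the triangle inequality yields \eqref{eq:cut}. If $(x,u)\notin\Dcal_j$, then \eqref{eq:cut} is Assumption~\ref{as:other}, because $RK=-M^\top QA_j$. \hfill$\Box$

\begin{lemma}\label{lem:select}
If $\Scal\subseteq\R^a\times\R^b$ is semilinear, then so is its projection $\Pcal$ on $\R^a$, and there is a PWA function $s:\Pcal\to\R^b$ with $(x,s(x))\in\Scal$ for all $x\in\Pcal$.
\end{lemma}

\emph{Proof:} It suffices to treat $b=1$, since we can then remove one coordinate at a time and compose the selections. Each inequality in the description of $\Scal$ either does not involve the last coordinate $y$, or compares it with an affine function $\varphi_i(x)$. List the affine functions
\[
0,\qquad\varphi_i\pm1,\qquad\tfrac12(\varphi_i+\varphi_k)\quad(i=k\text{ allowed})
\]
as $\psi_1,\dots,\psi_L$. For fixed $x$, the numbers $\varphi_i(x)$ divide the line into points and open intervals. Each of these contains some $\psi_l(x)$, and $\{y:(x,y)\in\Scal\}$ is a union of some of them. Hence $\Pcal$ is the union of the semilinear sets $\Pcal_l:=\{x:(x,\psi_l(x))\in\Scal\}$. Put $s:=\psi_l$ on $\Pcal_l\setminus\bigcup_{k<l}\Pcal_k$. \hfill$\Box$

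\subsection{Main result}
\begin{proposition}\label{prop:main}
Suppose that Assumptions \ref{as:origin}--\ref{as:other} hold, the last being automatic in the cases of Remark~\ref{rem:auto}. Then there is a time-invariant optimal policy $\mus$ on $\Xcal_\infty$ such that, for every $C\in\R_{\ge0}$, the set $\Xcal_C$ is semilinear and both $\Js$ and $\mus$ are PWA on it. In particular, they are PWA on every polyhedral subset of $\Xcal_C$.
\end{proposition}

\emph{Proof:} Take $K$ and $\delta$ from Lemma~\ref{lem:cut}. Fix $C\ge0$ and an integer $N>C/\delta$.

\emph{Part 1: From every $x_0\in\Xcal_C$, some optimal trajectory rests at the origin from time $N$ on.} Take any optimal trajectory. Its cost is less than $N\delta$, so $g(x_\tau,u_\tau)<\delta$ for some $\tau<N$. Replace the inputs $u_\tau,u_{\tau+1},\dots$ by $Kx_\tau,0,0,\dots$. By Lemma~\ref{lem:cut} and Assumption~\ref{as:origin}, the new sequence is feasible, and its states and inputs vanish after time $\tau$. By \eqref{eq:cut}, its cost from time $\tau$ on is
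\[
g(x_\tau,Kx_\tau)\le g(x_\tau,u_\tau)+\|Qx_{\tau+1}\|_p\le\sum_{t=\tau}^\infty g(x_t,u_t),
\]
where $x_t,u_t$ refer to the original trajectory. So the new sequence is optimal too.

\emph{Part 2: PWA property.} Let $\Scal$ consist of the pairs $(x_0,U)$ such that $U=(u_0,\dots,u_{N-1})$ is feasible from $x_0$, leads to $x_N=0$, and has cost
\[
V(x_0,U):=\sum_{t=0}^{N-1}g(x_t,u_t)\le C .
\]
Since $f$ and $g$ are PWA, $\Scal$ is semilinear and $V$ is PWA on it. Padding $U$ with zeros shows that $\Js(x)\le V(x,U)$ on $\Scal$. By Part~1, every $x\in\Xcal_C$ has a pair $(x,U)\in\Scal$ that gives equality. The pairs that do not give equality therefore form the set
\[
\big\{(x,U)\in\Scal:\exists U',\ (x,U')\in\Scal,\ V(x,U')<V(x,U)\big\}.
\]
This is a projection of a semilinear set, so it is semilinear by Lemma~\ref{lem:select}. Its complement in $\Scal$, the set of optimal pairs, is thus semilinear and has projection $\Xcal_C$. By Lemma~\ref{lem:select} again, $\Xcal_C$ is semilinear and carries a PWA choice $U_C(x)$ of optimal inputs. Hence $\Js(x)=V(x,U_C(x))$ is PWA on $\Xcal_C$.

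It remains to define one policy for all $C$. For $x\in\Xcal_k\setminus\Xcal_{k-1}$, $k=0,1,\dots$, let $\mus(x)$ be the first input of $U_k(x)$. These sets are semilinear and partition $\Xcal_\infty$, and finitely many of them cover $\Xcal_C$, so $\mus$ is PWA on $\Xcal_C$. As $\mus(x)$ begins an optimal sequence,
\[
g(x,\mus(x))+\Js\big(f(x,\mus(x))\big)\le\Js(x).
\]
Thus the closed loop from any $x_0\in\Xcal_\infty$ stays in $\Xcal_\infty$, and summing along it bounds its cost by $\Js(x_0)$. Hence $\mus$ is optimal. \hfill$\Box$

\subsection{Example}
The bound on the cost in Proposition~\ref{prop:main} cannot be removed. Consider $x_{t+1}=x_t+u_t$ on $\R$, with $|u_t|\le1$ and $g(x,u)=|x|+|u|$. Every feasible trajectory has $|x_t|\ge\max\{|x_0|-t,0\}$. If its cost is finite, then $x_t\to0$, so $\sum_t|u_t|\ge|x_0|$. The saturated dead-beat policy $u=-\max\{-1,\min\{x,1\}\}$ attains all these bounds, and therefore
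\[
\Js(x)=|x|+\sum_{t=0}^\infty\max\{|x|-t,0\}.
\]
Assumptions \ref{as:origin}--\ref{as:other} hold with $M=1$. The value function has a kink at each integer, so it has finitely many pieces on each $\Xcal_C$ and infinitely many on $\Xcal_\infty=\R$.

\section{Conclusions}\label{sec:conclusions}
Under Assumptions \ref{as:origin}--\ref{as:other}, cutting an optimal trajectory at a cheap stage reduces the CITOC problem on a sublevel set to one finite-horizon problem, and the PWA structure follows by selection. Assumption~\ref{as:other} is implicit in the proof of \cite{cordiano2026}. It is automatic for an input weight of full column rank and for state-dependent switching, and it cannot be omitted in general.

\section*{Appendix}
\subsection*{Proof of Proposition \ref{prop:example}}
On $\Dcal_1$ we have $A_1=I_2$ and $B_1=[\,I_2\ \ 0\,]$. The origin is an equilibrium interior to $\Dcal_1$, and the input $(v,w)=(-x,0)$ sends any state to $0$. This gives Assumptions \ref{as:origin} and \ref{as:deadbeat} with $j=1$. Assumption~\ref{as:M} holds with $M=[\,I_2\ \ 0\,]\in\R^{2\times3}$.

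Put $W(x):=\sum_{t\ge0}\|\Lambda^tx\|_\infty$, so that $W(x)\le2\|x\|_\infty$. A trajectory that stays in $\Dcal_2$ costs at least $W(x_0)$, with equality for the constant input $(v,w)=(0,1)$. Any other trajectory is in $\Dcal_1$ for the first time at some $\tau$, and its cost from then on is at least
\[
\|x_\tau\|_\infty+\|v_\tau\|_\infty+\|x_\tau+v_\tau\|_\infty\ge2\|x_\tau\|_\infty\ge W(x_\tau).
\]
Since $x_t=\Lambda^tx_0$ for $t\le\tau$, its total cost is again at least $W(x_0)$. Hence $\Js=W$ and the infimum is attained. As $Q$ is invertible, Assumption~\ref{as:min} holds. The bound on $W$ gives $[-1,1]^2\subseteq\Xcal_2$.

Finally, for every integer $k\ge0$ and every $s\in[2^{-k-1},2^{-k}]$,
\[
W\big((s,1)\big)=\sum_{t=0}^\infty\max\{2^{-t}s,\,4^{-t}\}=2^{-k}s+\sum_{t=0}^{k}4^{-t}.
\]
So $\Js$ has infinitely many different slopes along an edge of the box, and it is not PWA there. \hfill$\Box$

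\begin{thebibliography}{11}

\bibitem{bemporad1999}
A.~Bemporad and M.~Morari, ``Control of systems integrating logic, dynamics, and constraints,'' \emph{Automatica}, vol.~35, no.~3, pp.~407--427, 1999.

\bibitem{heemels2001}
W.~P.~M.~H. Heemels, B.~De~Schutter, and A.~Bemporad, ``Equivalence of hybrid dynamical models,'' \emph{Automatica}, vol.~37, no.~7, pp.~1085--1091, 2001.

\bibitem{he}
K.~He, S.~Shi, T.~van~den Boom, and B.~De~Schutter, ``Approximate dynamic programming for constrained piecewise affine systems with stability and safety guarantees,'' \emph{IEEE Trans. Syst., Man, Cybern., Syst.}, vol.~55, 2025.

\bibitem{borrelli2005}
F.~Borrelli, M.~Baoti\'c, A.~Bemporad, and M.~Morari, ``Dynamic programming for constrained optimal control of discrete-time linear hybrid systems,'' \emph{Automatica}, vol.~41, no.~10, pp.~1709--1721, 2005.

\bibitem{baotic2006}
M.~Baoti\'c, F.~J. Christophersen, and M.~Morari, ``Constrained optimal control of hybrid systems with a linear performance index,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~12, pp.~1903--1919, 2006.

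\bibitem{cordiano2026}
F.~Cordiano, K.~He, and B.~De~Schutter, ``On the value function of infinite-horizon optimal control of piecewise affine systems,'' arXiv:2608.19530, 2026.

\bibitem{chmielewski1996}
D.~Chmielewski and V.~Manousiouthakis, ``On constrained infinite-time linear quadratic optimal control,'' \emph{Syst. Control Lett.}, vol.~29, no.~3, pp.~121--129, 1996.

\bibitem{rao2000}
C.~V. Rao and J.~B. Rawlings, ``Linear programming and model predictive control,'' \emph{J. Process Control}, vol.~10, pp.~283--289, 2000.

\bibitem{gugat2020}
M.~Gugat, M.~Schuster, and E.~Zuazua, ``The finite-time turnpike phenomenon for optimal control problems: Stabilization by non-smooth tracking terms,'' arXiv:2006.07051, 2020.

\bibitem{sontag1982}
E.~D. Sontag, ``Remarks on piecewise-linear algebra,'' \emph{Pacific J. Math.}, vol.~98, no.~1, pp.~183--201, 1982.

\bibitem{ferrante1975}
J.~Ferrante and C.~Rackoff, ``A decision procedure for the first order theory of real addition with order,'' \emph{SIAM J. Comput.}, vol.~4, no.~1, pp.~69--76, 1975.

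\end{thebibliography}
\end{document}
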